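\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vex}[1]{#1_{\text{vex}}}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title[Ray-concave envelopes from tangent planes]{A short proof of the convex
envelope formula for ray-concave functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Closed-form convex envelopes over general polytopes are scarce. Barrera, Moreno
and Mu\~noz obtained one for continuously differentiable functions that are
concave along rays from the origin and convex on the facets: the envelope is
the secant interpolation along rays, provided this interpolation is positively
homogeneous. We give a short proof of their theorem. A single tangent plane,
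taken where a ray leaves the polytope, yields a linear function that supports
the interpolation locally, and convexity follows. The proof needs no
subdivision of the polytope and no derivative of the interpolation. It uses
differentiability and convexity only on the facets through which rays exit.
\end{abstract}
\maketitle

\section{Introduction}

Global optimization methods obtain their bounds by replacing a non-convex
function with a convex one that lies below it. The best such replacement is the
convex envelope.

\begin{definition}
Let $P$ be a convex set. The \emph{convex envelope} $\vex{f}$ of
$f:P\to\mathbb{R}$ is the pointwise supremum of all convex functions
$h:P\to\mathbb{R}$ with $h\le f$.
\end{definition}

Barrera, Moreno and Mu\~noz \cite{BMM} found an explicit envelope, over
polytopes of any dimension, for a class of functions with the following
property.

\begin{definition}
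A function $f:P\to\mathbb{R}$ is \emph{ray-concave} if it is concave on the
intersection of $P$ with each closed ray issuing from the origin.
\end{definition}

Their formula interpolates $f$ linearly between the points where a ray enters
and leaves $P$. The whole difficulty is to show that this interpolation is
convex when $f$ is convex on the facets.

We derive this from one observation. The tangent plane of $f$ at the exit point
of a ray lies \emph{above} $f$ on that ray, and \emph{below} $f$ on the facets
through that point. Together, these two inequalities give a local linear
support of the interpolation. The argument is self-contained, and it assumes
less smoothness than \cite{BMM}. This matters for the function that motivated
that paper.

\begin{example}\label{ex:reliability}
Let $f(x,y)=-xy/(x+y-xy)$, with $f(0,0)=0$, on $[0,u_x]\times[0,u_y]$, where
$0<u_x,u_y\le1$. This function vanishes on both axes while $f(t,t)=-t/(2-t)$,
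so it is not differentiable at the origin. Theorem~\ref{thm:main} below applies
to it nonetheless.
\end{example}

\section{Literature review}

Secants are a standard source of convex envelopes. Jach, Michaels and
Weismantel \cite{JMW} use them for $(n-1)$-convex functions over boxes, and
Tawarmalani, Richard and Xiong \cite{TRX} combine them with polyhedral
subdivisions. Secants through a common point have also been used for particular
bivariate functions. In \cite{BMMR}, the envelope of
Example~\ref{ex:reliability} is verified directly from its two pieces. In
\cite{BBKM}, the envelope of $x/(1-y)$ over a polygon is assembled from three
pieces with the help of perspective functions.

The only earlier proof of the general theorem that we know is the original one.
(All references to \cite{BMM} are to its arXiv version.) It divides $P$ into
regions according to the entry and exit facets of the rays, and then takes
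three steps. First, the interpolation is shown to be convex on each region
\cite[Lemma~1]{BMM}. Next, its gradient is computed from the Jacobians of the
entry and exit maps and the mean value theorem \cite[Lemma~2]{BMM}. Last, the
gradients of neighboring regions are compared to get local mid-point convexity
\cite[Lemma~3]{BMM}. General criteria for gluing convex pieces are developed by
Bauschke, Lucet and Phan \cite{BLP}.

Our contribution is the proof of Lemma~\ref{lem:support}, whose two displayed
lines replace the computations in all three steps. The other ingredients are
known. Identity \eqref{eq:gauge} appears, region by region, in
\cite[Lemmas~4 and~5]{BMM}, after the main theorem has been proved. Our
inequality $\delta\ge0$ corresponds to $\delta^+\ge0$ in \cite[Lemma~2]{BMM},
and our final comparison with other underestimators is the same as in that
paper. The maximum argument in Lemma~\ref{lem:convex} is classical; see
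\cite[Chapter~I]{Zyg}, and \cite{You} for a related criterion by local
supporting lines. The approximation of segments that ends that lemma is as in
\cite[Lemma~2.6]{BLP}. We prove each of these facts where it is used.

\section{Convex envelopes from tangent planes}

As in \cite{BMM}, $P\subset\mathbb{R}^n$ is a polytope with non-empty interior.
We describe it by one inequality per facet, scaling every positive right-hand
side to $1$:
\[
P=\{x\,:\,a_i^\intercal x\le1\ (i\in I),\quad b_j^\intercal x\le c_j\ (j\in J)\},
\qquad c_j\le0 .
\]
We call $F_i=\{x\in P: a_i^\intercal x=1\}$, $i\in I$, the \emph{outer facets}.

\begin{definition}
For $v\in P\setminus\{0\}$, let $[v^-,v^+]$ be the intersection of $P$ with the
ray through $v$, where $v^+$ is the endpoint farthest from the origin. The
\emph{secant interpolation} of $f$ is
\begin{equation}\label{eq:def}
g(v)=\alpha f(v^-)+(1-\alpha)f(v^+),
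\end{equation}
where $\alpha\in[0,1]$ satisfies $v=\alpha v^-+(1-\alpha)v^+$. If $0\in P$,
then $g(0)=f(0)$. We say that $g$ is \emph{positively homogeneous} if
$g(tv)=tg(v)$ whenever $t>0$ and $v,tv\in P$.
\end{definition}

Observe that $g(v^+)=f(v^+)$, and that $g\le f$ if $f$ is ray-concave.

\begin{theorem}\label{thm:main}
Suppose that $n\ge2$ or $0\notin\inte P$. Let $f:P\to\mathbb{R}$ be
ray-concave, convex on each outer facet, and differentiable at every point of
the outer facets. If $g$ is positively homogeneous, then $\vex{f}=g$.
\end{theorem}

\begin{remark}
Theorem~1 of \cite{BMM} asks for more: $f$ is continuously differentiable on
all of $P$ and convex on every facet. Its wording also admits the one case that
we leave out, an interval with $0$ in its interior. In that case the statement
is false unless $f$ is linear; see Section~\ref{sec:hyp}.
\end{remark}

Differentiability at $z\in P$ means that there is an affine function $T$, the
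\emph{tangent} at $z$, with $T(z)=f(z)$ and $f(x)-T(x)=o(\|x-z\|)$ as $x\to z$
in $P$. Recall that if $f$ is convex on a segment $[z,y]\subset P$, then
$f\ge T$ on that segment, and if $f$ is concave there, then $f\le T$.

We prove Theorem~\ref{thm:main} through two lemmas, both under its hypotheses.
They use the continuous function
\[
\gamma(x)=\max_{i\in I}\,a_i^\intercal x .
\]
Let $x\in P\setminus\{0\}$. For $t\ge1$, the point $tx$ satisfies the
inequalities indexed by $J$, because $c_j\le0$. Since $P$ is bounded, it
follows that $a_i^\intercal x>0$ for some $i\in I$, and that the ray leaves $P$
at $t=1/\gamma(x)$. By homogeneity of $g$,
\begin{equation}\label{eq:gauge}
x^+=\frac{x}{\gamma(x)},\qquad g(x)=\gamma(x)\,f(x^+).
\end{equation}
In particular, $x^+\in F_i$ for every index $i$ that attains the maximum in
$\gamma(x)$, and $\gamma(x)<1$ if $x\in\inte P$.

\subsection{Linear support at a single point}

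\begin{lemma}\label{lem:support}
For each $v\in(\inte P)\setminus\{0\}$ there is a linear function $\ell$ such
that $\ell(v)=g(v)$ and $\ell\le g$ in a neighborhood of $v$.
\end{lemma}

\begin{proof}
Let $T(x)=p^\intercal x+\delta$ be the tangent of $f$ at $v^+$. By
\eqref{eq:gauge} and concavity of $f$ on the ray through $v$,
\[
p^\intercal v+\delta\gamma(v)=\gamma(v)\,T(v^+)=g(v)\le f(v)\le T(v)
=p^\intercal v+\delta .
\]
Since $\gamma(v)<1$, this gives $\delta\ge0$.

Fix $k\in I$ with $a_k^\intercal v=\gamma(v)$. The finitely many strict
inequalities $a_i^\intercal v<\gamma(v)$ persist near $v$. So, for $x$ near
$v$, an index attaining $\gamma(x)$ also attains $\gamma(v)$, and hence $x^+$
and $v^+$ lie on a common outer facet. By convexity of $f$ on that facet, and
then by $\delta\ge0$,
\[
g(x)=\gamma(x)\,f(x^+)\ge\gamma(x)\,T(x^+)=p^\intercal x+\delta\gamma(x)
\ge(p+\delta a_k)^\intercal x .
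\]
Both inequalities are equalities at $x=v$. Take
$\ell(x)=(p+\delta a_k)^\intercal x$.
\end{proof}

\subsection{From local support to convexity}

\begin{lemma}\label{lem:convex}
The function $g$ is convex on $P$.
\end{lemma}

\begin{proof}
The function $f$ is continuous, and therefore bounded, on the union of the
outer facets. By \eqref{eq:gauge}, $g$ is continuous on $P$. This includes the
origin if $0\in P$, since $\gamma(0)=0$ and homogeneity gives $g(0)=0$.

For $u,w\in P$ we must show that
\[
\varphi(t)=g\bigl((1-t)u+tw\bigr)-(1-t)g(u)-tg(w)\le0,\qquad 0\le t\le1 .
\]
Assume first that $[u,w]\subset(\inte P)\setminus\{0\}$. Suppose that
$\max\varphi>0$, and let $t_0$ be the largest maximizer. Then $0<t_0<1$, and
Lemma~\ref{lem:support} gives a slope $m$ such that
$\varphi(t)\ge\varphi(t_0)+m(t-t_0)$ for all $t$ near $t_0$. As $t_0$ is a
maximizer, $m=0$. But then every $t$ near $t_0$ is a maximizer, which
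contradicts the choice of $t_0$.

By continuity, it remains to note that the pairs $(u,w)$ just treated are dense
in $P\times P$. If $0\notin\inte P$, they include all pairs of interior points.
If $n\ge2$, they include all linearly independent pairs of interior points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We know that $g\le f$, and $g$ is convex by Lemma~\ref{lem:convex}. If $h\le f$
is convex and $v\in P\setminus\{0\}$, then, with $\alpha$ as in \eqref{eq:def},
\[
h(v)\le\alpha h(v^-)+(1-\alpha)h(v^+)\le\alpha f(v^-)+(1-\alpha)f(v^+)=g(v).
\]
If $0\in P$, then also $h(0)\le f(0)=g(0)$. Hence $g=\vex{f}$.
\end{proof}

\subsection{On the hypotheses}\label{sec:hyp}

The case excluded from Theorem~\ref{thm:main} is a true exception. On
$P=[-1,1]$, the function $f(x)=-x^2$ is smooth, ray-concave, and trivially
convex on the two facets. Its interpolation $g(x)=-|x|$ is positively
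homogeneous, yet $\vex{f}\equiv-1$. Lemmas~2 and~3 of \cite{BMM} are stated for
subsets of $\mathbb{R}^n_+$, where this case cannot occur.

More generally, let $f$ satisfy the hypotheses of \cite[Theorem~1]{BMM} on an
interval with $0$ in its interior. Then $f'$ is continuous and non-increasing
on each side of $0$. So $f$ is concave, and $\vex{f}$ is its chord. If
$g=\vex{f}$, the chord meets $f$ at the interior point $0$, where
$f(0)=g(0)=0$, and this forces $f$ to be linear. Conversely, a linear $f$
equals both $g$ and $\vex{f}$. With Theorem~\ref{thm:main}, this settles every
instance of the original statement.

Differentiability on the outer facets cannot be dropped either. On $[0,1]^2$,
the function $f(x,y)=\min\{x,y\}$ is linear on every ray and on every facet,
but $g=f$ is not convex.

\section{Examples that are not smooth at the origin}

In both examples $0\in P$ and $f(0)=0$. Then $g(tv^+)=tf(v^+)$ for $0\le t\le1$,
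so $g$ is positively homogeneous. The formulas below hold away from the origin,
where the envelopes vanish.

\begin{example}
Let $f$ be as in Example~\ref{ex:reliability}. For $(x,y)\ne(0,0)$,
\[
f(tx,ty)=1-\frac{x+y}{x+y-txy}
\]
is concave in $t$ while $(tx,ty)$ stays in the box. The outer facets are
$x=u_x$ and $y=u_y$, and $f$ is differentiable at their points. On the second,
\[
\frac{d^2}{dx^2}f(x,u_y)=\frac{2u_y^2(1-u_y)}{\bigl(u_y+(1-u_y)x\bigr)^3}\ge0,
\]
and the first is symmetric. With $\gamma(x,y)=\max\{x/u_x,\,y/u_y\}$,
Theorem~\ref{thm:main} and \eqref{eq:gauge} give the envelope found in
\cite{BMM,BMMR}:
\[
\vex{f}(x,y)=-\frac{xy}{x+y-\min\{u_yx,\,u_xy\}} .
\]
\end{example}

\begin{example}
The origin may also be an interior point. On $P=[-1,1]^2$, the function
$f(x)=\|x\|_2-\frac16\|x\|_2^2$ is ray-concave, and it is smooth away from $0$.
On each edge it has the form $\sqrt{1+s^2}-\frac16(1+s^2)$ with $|s|\le1$,
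whose second derivative is $(1+s^2)^{-3/2}-\frac13\ge2^{-3/2}-\frac13>0$. Since
$\gamma(x)=\|x\|_\infty$, we obtain
\[
\vex{f}(x)=\|x\|_2-\frac{\|x\|_2^2}{6\,\|x\|_\infty}.
\]
\end{example}

\begin{thebibliography}{9}

\bibitem{BMM}
J.~Barrera, E.~Moreno, and G.~Mu\~noz, \emph{Convex envelopes for ray-concave
functions}, Optimization Letters \textbf{16} (2022); arXiv:2105.03532.

\bibitem{BMMR}
J.~Barrera, E.~Moreno, G.~Mu\~noz, and P.~Romero, \emph{Exact reliability
optimization for series-parallel graphs using convex envelopes},
arXiv:2107.13333 (2021).

\bibitem{BLP}
H.~H. Bauschke, Y.~Lucet, and H.~M. Phan, \emph{On the convexity of
piecewise-defined functions}, arXiv:1408.3771 (2014).

\bibitem{BBKM}
W.~Ben-Ameur, G.~Beraud-Sudreau, H.~Kerivin, and S.~Martin, \emph{On the
delay-constrained maximum concurrent flow problem}, arXiv:2609.05068 (2026).

\bibitem{JMW}
M.~Jach, D.~Michaels, and R.~Weismantel, \emph{The convex envelope of
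$(n-1)$-convex functions}, SIAM Journal on Optimization \textbf{19} (2008),
no.~3, 1451--1466.

\bibitem{TRX}
M.~Tawarmalani, J.-P.~P. Richard, and C.~Xiong, \emph{Explicit convex and
concave envelopes through polyhedral subdivisions}, Mathematical Programming
\textbf{138} (2013), no.~1, 531--577.

\bibitem{You}
D.~F. Young, \emph{When does unique local support ensure convexity?},
Transactions of the American Mathematical Society \textbf{347} (1995), no.~4,
1323--1329.

\bibitem{Zyg}
A.~Zygmund, \emph{Trigonometric series}, 2nd ed., vol.~I, Cambridge University
Press, 1959.

\end{thebibliography}
\end{document}
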